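# Analysis of the Gradient Penalty as Complexity Control for Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminators that estimate divergences are often stabilized by penalizing their gradient on the chords between data and reference samples. Ghimire, Gyawali and Wang suggested that this penalty acts as complexity control. We determine how much complexity it controls, for every freshly sampled reference distribution on $\mathbb R^d$ whose Poincaré constant is of Gaussian order. Suppose a discriminator is described by $b$ nats per data point. The least penalty at which it can memorize the data is $1+\sqrt d\,e^{-b/2}$ up to logarithmic factors, and this quantity becomes bounded at the sharp threshold $b=\log d$. In the resulting deviation bound, the penalty divides capacity by $\log d$, whereas a Lipschitz constraint on Gaussian data divides it by $d$. Well above the threshold, the worst-case overfitting on Gaussian data is asymptotically $2-\frac\pi2e^{-b/d}$. As a consequence, the penalized estimate of the Kullback–Leibler (KL) divergence between a Gaussian and itself can converge to an explicit positive number.

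## 1 Introduction

A common way to estimate the KL divergence from samples is to train a discriminator and average its logit over the data [14]. Ghimire, Gyawali and Wang [8] observed that this estimate fluctuates heavily, and attributed the fluctuation to the uncontrolled complexity of the discriminator. They closed with a conjecture of wider scope: the gradient penalty, a standard stabilizer of GANs [10, 21], is itself a form of complexity control.

The conjecture has a natural quantitative form. Consider $m$ data points in $\mathbb R^d$ and a class of $e^{bm}$ discriminators. With no regularization, a constant $b$ is enough to memorize the data. With a bounded Lipschitz constant, memorizing Gaussian data requires $b$ of order $d$ [6]. The gradient penalty is used as a minibatch-compatible substitute for a Lipschitz constraint, so one may hope that it inherits this factor of $d$.

We show that the factor is $\log d$. First, we construct discriminators that memorize at a small penalty, using the fact that chords dip inside the sphere on which the data concentrate. Second, we prove a self-normalized deviation inequality showing that no class does substantially better. These two results identify the threshold $\log d$, including its leading constant, under a Poincaré inequality alone. Finally, for Gaussian data we compute the exact amount of overfitting well above the threshold, together with the limit of the KL estimate.

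## 2 Related Works

Ghimire et al. [8, 9] bound the deviation of the KL estimate from its mean through covering numbers of an RKHS. Sreekumar and Goldfeld [19] bound the total error of divergence estimators based on shallow networks with bounded weights. Neither analysis covers gradient penalties.

The chord penalty is due to Gulrajani et al. [10], and its one-sided form was studied in [17]. Thanh-Tung et al. [21] proposed the zero-centered form to improve generalization, and noted that chords may leave the support of the data. The norm of a Gaussian interpolate is known to be atypically small [22]. Experiments show that penalized critics estimate the Wasserstein distance poorly [20]. Milne and Nachman [15] proved that, for population densities and an unrestricted critic, the one-sided objective equals a congested transport cost. Our question concerns a finite sample and a class of given size.

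The closest work is the law of robustness of Bubeck and Sellke [6]. Under Gaussian concentration, memorization forces a squared Lipschitz constant of order at least $d/b$. Under exponential concentration, a bounded Lipschitz constant still forces $b\gtrsim\sqrt d$ [6, 16]. Bubeck and Sellke point out that the mean squared gradient under the data distribution obeys no such law, and ask which notions of smoothness trade off against size. We answer this question for the chord penalty.

Our constructions borrow from Bloom filters [3], spherical cap filters [2] and universal random codebooks [12]. Section 7 uses per-sample mutual information as in [5], and entropy power in the spirit of information-constrained transport [1]. The conditional velocity appearing there is that of flow matching [13], whose kinetic energy is studied in [18].

## 3 Preliminaries

**Notation:** All discriminators are Lipschitz, with no bound on the constant. We write
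$$|\nabla f|(z)=\limsup_{z'\to z}\frac{|f(z')-f(z)|}{|z'-z|},$$
which is the norm of the gradient wherever $f$ is differentiable. We also write $Qf=\int f\,dQ$, $L=\log d$, $\operatorname{cl}(s)=\min(1,\max(0,s))$ and $\chi(s)=\min(1,\max(-1,s))$.

**Poincaré Inequality:** The reference distribution $Q$ on $\mathbb R^d$ is normalized so that $Y\sim Q$ has $EY=0$ and $E|Y|^2=1$. We assume throughout that
$$\operatorname{Var}g(Y)\le\frac\kappa d\,E|\nabla g|^2(Y)\quad\text{for all Lipschitz }g.\tag{1}$$
This holds with $\kappa=1$ for $N(0,I/d)$. It holds with bounded $\kappa$ for the uniform law on the sphere, for i.i.d. log-concave coordinates, and for normalized laws that are $O(1)$-Lipschitz images of these.

We fix $\kappa$ and $k$, take $d$ large, and let the sample size satisfy $3L\le m\le d^k$. The positive constants $c,C$ depend only on $\kappa$ and $k$ and may change between occurrences. Limits are as $d\to\infty$.

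**Regular Samples:** Inequality (1) implies $\Pr(|g(Y)-Qg|>s)\le Ce^{-cs\sqrt d}$ for 1-Lipschitz $g$ [4]. Put $\delta=C_0L/\sqrt d$, and call points $z_1,z_2,\dots$ *regular* if $|\langle z_i,z_j\rangle-1_{i=j}|\le\delta$ for all $i,j$. Apply the tail bound to linear forms and to the norm, noting that $1-\kappa/d\le(E|Y|)^2\le1$. For a large constant $C_0$, this shows that $2m$ independent draws from $Q$ are regular with probability at least $1-d^{-10}$.

If $x_1,\dots,x_m,Y$ are regular and $Z=(1-t)x_i+tY$, then
$$\big||Z|^2-(1-t)^2-t^2\big|\le\delta,\qquad\big|\langle x_j,Z\rangle-(1-t)1_{j=i}\big|\le\delta.\tag{2}$$

**Gaussian Channels:** Let $X$ have finite variance and finite differential entropy, let $V$ take finitely many values, and let $Y\sim N(0,I/d)$ be independent of $(X,V)$. Put $\operatorname{mmse}(s)=E|X-E[X\mid\sqrt sX+Y,V]|^2$. The I-MMSE identity [11] states that
$$h(\sqrt sX+Y\mid V)-h(Y)=\frac d2\int_0^s\operatorname{mmse}(s')\,ds'.\tag{3}$$
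The entropy power inequality [7], averaged over $V$ using the convexity of log-sum-exp, gives
$$e^{2h(\sqrt sX+Y\mid V)/d}\ge s\,e^{2h(X\mid V)/d}+e^{2h(Y)/d}.\tag{4}$$

## 4 Problem Formulation and Contribution

**Penalized Estimation of KL Divergence:** We observe i.i.d. points $x_1,\dots,x_m\sim P$ with empirical measure $P_m$. The reference $Q$ is a prior or a generator, so it can be sampled afresh and enters through exact expectations. The gradient penalty is
$$\mathcal E_m(f)=\frac1m\sum_{i=1}^me_f(x_i),\qquad e_f(x)=\int_0^1E|\nabla f|^2\big((1-t)x+tY\big)\,dt.$$
Given a class $\mathcal F$, a fixed $\lambda>0$ and the sigmoid $\sigma$, the discriminator $\hat f\in\mathcal F$ maximizes
$$J(f)=P_m\log\sigma(f)+Q\log\sigma(-f)-\lambda\mathcal E_m(f).$$
The estimate of $KL(P\|Q)$ is $P_m\hat f$.

Classes are finite and chosen before the data are seen. The *capacity* of $\mathcal F$ is $\frac1m\log|\mathcal F|$. A network whose trainable weights occupy $W$ bits has capacity at most $W\log2/m$.

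**Measures of Error:** In [8] the estimation error is split into the deviation from the mean $P_m\hat f-P\hat f$, a discriminator-induced error, and a bias. We isolate overfitting by taking $P=Q$, unless stated otherwise. The *penalized complexity* is
$$\mathcal C(b)=\sup_{\log|\mathcal F|\le bm}E\max_{f\in\mathcal F}\big[2(P_mf-Qf)-\mathcal E_m(f)\big].$$
Rescaling the class shows that $\mathcal C(b)/(4\lambda)$ is the worst-case expected value of the critic objective $\max_f[P_mf-Qf-\lambda\mathcal E_m(f)]$. It also shows that every data-dependent choice of $f$ satisfies
$$E(P_mf-Qf)\le\sqrt{\mathcal C(b)\,E\mathcal E_m(f)}.$$

We say that $f$ *memorizes* if $f(x_i)\ge Qf+\frac12$ for all $i$. The *price of memorization* $\mathcal E^*(b)$ is the infimum of those $\Lambda$ for which some class of capacity at most $b$ contains, with probability at least $\frac12$, a memorizing $f$ with $\mathcal E_m(f)\le\Lambda$.

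**Overview of Contributions:** Our main result, Theorem 5, shows that
$$\mathcal E^*(b)=\tilde\Theta\big(1+\sqrt d\,e^{-b/2}\big),\qquad\mathcal C(b)\asymp\min\Big(1,\frac b{\log d}\Big),$$
where $\tilde\Theta$ hides powers of $\log d$. It also gives the exact limit of $\mathcal C(b)$ for Gaussian $Q$ when $b\gg\log d$. For comparison, if $Q$ is Gaussian and $\mathcal E_m(f)$ is replaced by $\operatorname{Lip}(f)^2$, Gaussian concentration bounds the complexity by $2b/d$.

Section 5 gives the constructions, and Sections 6 and 7 prove the matching bounds. Section 8 combines them and treats the KL estimate. Section 9 shows that fresh reference samples are essential.

## 5 Constructing a Memorizing $f$

By (2), the middle of each chord lies well inside the unit sphere. We multiply a steep function that recognizes the data by a gentle radial function that vanishes on an inner ball. The steep factor is then penalized only when it fires by mistake near the sphere.

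**Lemma 1.** *Let $1\le n\le m$, $d^{-3}\le p\le\frac12$ and $\delta\le\tau\le\frac1{20}$, and put $q=Cp\,d^{C\tau}$. There is a random class $\mathcal F\ni0$, independent of the data, with $\log|\mathcal F|\le n\log(CL/p)$ and the following property. On an event $\Omega$ of probability at least $1-Cd^{-10}$, some $f\in\mathcal F$ with values in $[0,1]$ satisfies*
$$f(x_1)=\dots=f(x_n)=1,\qquad\mathcal E_m(f)\le\frac{6n}{m\tau}+R,$$
*where $R\ge0$, $E[1_\Omega R]\le CL\tau dq$ and $E[1_\Omega Qf]\le q$.*

*Proof Sketch.* Cover each of the $n$ points by a cap of measure about $p/n$, taken from a fixed random list. Multiply a soft indicator of the union of these caps by a radial ramp of width $\tau$. The ramp costs $O(1/\tau)$ per memorized point. Each chord spends time $O(\tau)$ near the sphere, where it meets the steep edge of a cap with probability at most $q$. Appendix A has the full proof. ∎

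**Theorem 1.** *Let $b\ge2\log\log d$. Some class of capacity at most $b$ contains, with probability $1-o(1)$, a memorizing $f$ with*
$$\mathcal E_m(f)\le L^3\big(1+\sqrt d\,e^{-b/2}\big).$$
*If $b\ge(1+\epsilon)\log d$ for a fixed $\epsilon\in(0,1]$, the bound can be replaced by $C/\epsilon$.*

*Proof.* Use Lemma 1 with $n=m$, $p=\max(CLe^{-b},d^{-3})$ and $\tau=\min(1/L,\delta/\sqrt p)$. The capacity is at most $b$, and $q\le Cp\to0$. Moreover,
$$\frac6\tau+CL\tau dq\le6L+CL^2\sqrt{dp}\le CL^{5/2}\big(1+\sqrt d\,e^{-b/2}\big).$$
By Markov's inequality, $Qf\le\frac12$ and the claimed bound hold with probability $1-o(1)$. By averaging, some realization of the random class has the same guarantee.

For the second claim, take $p=CLd^{-1-\epsilon}$ and $\tau=c\epsilon$, with $c$ small enough that $q\le CLd^{-1-\epsilon/2}$. Then $E[1_\Omega R]\to0$, and we conclude in the same way. ∎

**Remark 1.** Capacity does not count the frozen list of caps. A bounded penalty is also attainable with $O((m+d)\log d)$ weights in total, using a projection as in [6]. Let $\Pi$ be a Gaussian Johnson–Lindenstrauss matrix with $CL$ rows, and take
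$$f(z)=\operatorname{cl}\Big(10\max_j\langle\Pi x_j,\Pi z\rangle-4.5\Big)\,\operatorname{cl}(8|z|-6).$$
At a chord point, the maximum is within $0.02$ of $1-t$ except with probability $O(d^{-10})$. The first factor is then locally constant unless $t\in[0.4,0.6]$, and there the second factor vanishes locally by (2). Since $\operatorname{Lip}(f)=O(\sqrt d)$ with high probability, $f$ memorizes with $\mathcal E_m(f)\le64+o(1)$.

With more capacity, the profile of $f$ along the chords can be optimized.

**Lemma 2.** *Suppose $b/\log d\to\infty$ and $b/d\to\alpha\in[0,\infty)$. Put $\mathcal A=2-\frac\pi2e^{-\alpha}$. Some class of capacity at most $b$ has a data-dependent member $f_0$ with*
$$E\Big[P_m\big|f_0-\tfrac{\mathcal A}2\big|+Q\big|f_0+\tfrac{\mathcal A}2\big|+\big(\mathcal E_m(f_0)-\mathcal A\big)_+\Big]\to0.$$

*Proof Sketch.* Quantize the direction of each $x_i$ with $b$ nats. Describe a point by its component along the nearest stored ray and its distance from that ray. In these two coordinates, all typical chords follow one planar curve. We choose $f_0$ so that its gradient is minus the velocity of this curve. Appendix B has the full proof. ∎

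## 6 Bounding the Probability of Memorization

We now show that no class does substantially better than Theorem 1. Concentration of Lipschitz functions does not apply, because $f$ may be arbitrarily steep on sets that the chords rarely visit.

Fix $f$, and put
$$w(x)=(1+|x|^2)\,e_f(x),\qquad h_x(t)=Ef\big((1-t)x+tY\big).$$
Then $h_x(0)=f(x)$ and $h_x(1)=Qf$. Since $E|Y-x|^2=1+|x|^2$, integrating along chords and applying Cauchy–Schwarz gives
$$|h_x(t)-h_x(s)|\le\sqrt{|t-s|\,w(x)}.\tag{5}$$
In particular, $|f(x)-Qf|\le\sqrt{w(x)}$ everywhere. The next lemma improves this outside a small set.

**Lemma 3.** *For every Lipschitz $f$ and every $\tau\in(0,1]$, the set*
$$A_f=\Big\{x:\ |f(x)-Qf|>4\sqrt{\tau\,w(x)}\Big\}$$
*satisfies $Q(A_f)\le4\kappa/(d\tau^2)$.*

*Proof.* Let $X,Y\sim Q$ and $T\sim\mathrm{Unif}[0,\tau]$ be independent, and put $Z=(1-T)X+TY$. The point $Z$ lies at time $T$ on a chord from $X$. It also lies at time $1-T$ on a chord from $Y$. Define
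$$E_1=\big\{|f(Z)-h_X(T)|>\sqrt{\tau w(X)}\big\},\qquad E_2=\big\{|f(Z)-h_Y(1-T)|>\sqrt{\tau w(Y)}\big\}.$$

Given $(X,T)$, the mean of $f(Z)$ is $h_X(T)$. Applying (1) in the variable $Y$ and averaging over $T$ gives
$$E\big[(f(Z)-h_X(T))^2\mid X\big]\le\frac\kappa{d\tau}\,e_f(X)\le\frac\kappa{d\tau}\,w(X).$$
Hence $\Pr(E_1\mid X)\le\kappa/(d\tau^2)$, including when $w(X)=0$. Given $(Y,T)$, the mean of $f(Z)$ is $h_Y(1-T)$. Applying (1) in the variable $X$ gives $\Pr(E_2\mid Y)\le\kappa/(d\tau^2)$ in the same way.

Suppose that $w(Y)\le w(X)$ and that neither event occurs. By (5), consecutive terms of the sequence
$$f(X),\quad h_X(T),\quad f(Z),\quad h_Y(1-T),\quad Qf$$
differ by at most $\sqrt{\tau w(X)}$. So $X\notin A_f$. Since $X$ and $Y$ are exchangeable,
$$\begin{aligned}\tfrac12Q(A_f)^2&\le\Pr\big(X\in A_f,\ Y\in A_f,\ w(Y)\le w(X)\big)\\&\le\Pr(X\in A_f,\ E_1)+\Pr(Y\in A_f,\ E_2)\le\frac{2\kappa}{d\tau^2}\,Q(A_f).\end{aligned}$$
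This proves the lemma. ∎

The exceptional set is polynomially small in $d$. Placing a data point inside it therefore costs about $\log d$ nats, as the next two theorems make precise.

**Theorem 2.** *Let $\mathcal F$ have capacity at most $b$, where $5\kappa e^{b+3}\le d$. With probability at least $1-e^{-m}$, every memorizing $f\in\mathcal F$ satisfies*
$$\mathcal E_m(f)\ge\frac{c\,\sqrt d\,e^{-b/2}}{b+3}.$$

*Proof.* Take $\tau=(5\kappa e^{b+3}/d)^{1/2}\le1$, and let $A'_f=A_f\cup\{|x|>2\}$. Chebyshev's inequality and (1) give $Q(|x|>2)\le\kappa/d$. By Lemma 3,
$$Q(A'_f)\le\frac{5\kappa}{d\tau^2}=e^{-(b+3)}.$$
The probability that $A'_f$ contains at least $m\frac{b+2}{b+3}$ data points is thus at most $2^me^{-(b+2)m}$. By a union bound, with probability at least $1-e^{-m}$, every $f\in\mathcal F$ has more than $m/(b+3)$ data points outside $A'_f$.

If $f$ memorizes, each such point satisfies $\frac12\le4\sqrt{5\tau e_f(x_i)}$. Hence $\mathcal E_m(f)\ge1/(320\tau(b+3))$. ∎

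The next bound allows $P\ne Q$. Capacity and true divergence enter it only through their sum.

**Theorem 3.** *For every $P$ and every class $\mathcal F$ of capacity at most $b$,*
$$E\max_{f\in\mathcal F}\big[2(P_mf-Qf)-\mathcal E_m(f)\big]\le20\,\frac{b+KL(P\|Q)}{\log d}+Cd^{-1/4}+17\,E_P(|x|^2-4)_+.$$
*When $P=Q$, the last term is at most $C/d$.*

*Proof.* Take $\tau=d^{-1/4}$. Use the definition of $A_f$ outside $A_f$, and (5) inside it. The inequality $2\sqrt{st}-t\le s$ then gives
$$\begin{aligned}2(f(x)-Qf)-e_f(x)&\le(1+|x|^2)\big(16\tau+1_{A_f}(x)\big)\\&\le80\tau+5\cdot1_{A_f}(x)+17(|x|^2-4)_+.\end{aligned}$$

Let $N=\max_f\sum_i1_{A_f}(x_i)$ and $\theta=\frac14\log d$. Lemma 3 gives $e^\theta Q(A_f)\le4\kappa d^{-1/4}$. By the Donsker–Varadhan inequality,
$$\theta\,E_{P^m}N\le m\,KL(P\|Q)+\log E_{Q^m}e^{\theta N}\le m\big(KL(P\|Q)+b+4\kappa d^{-1/4}\big).$$
Averaging the pointwise bound over the data proves the first claim.

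The second follows from $(|x|^2-4)_+\le\frac43(|x|-1)_+^2$ and $E(|Y|-1)_+^2\le\operatorname{Var}|Y|\le\kappa/d$. ∎

## 7 Mutual Information Upper Bound

Theorem 3 is uninformative when $b\gg\log d$. In that range, Lemma 2 is optimal for Gaussian data.

**Theorem 4.** *If $P=Q=N(0,I/d)$, then $\mathcal C(b)\le2-\frac\pi2e^{-b/d}$ for all $b$, $m$ and $d$.*

*Proof.* Fix a class, and let $f_U$ be its maximizer in the definition of $\mathcal C(b)$. Let $i$ be an independent uniform index, and put $X=x_i$ and $V=(U,i)$. Since the data points are independent,
$$I(X;V)=\frac1m\sum_jI(x_j;U)\le\frac1mI(x_1,\dots,x_m;U)\le b.$$
Thus $h(X\mid V)\ge h(Y)-b$. With $D=e^{-2b/d}$, equations (3) and (4) give, for every $r>0$,
$$\int_0^r\operatorname{mmse}(s)\,ds\ge\log(1+Dr)=\int_0^r\frac D{1+Ds}\,ds.\tag{6}$$

Let $Z_t=(1-t)X+tY$. It has a density, so $f_U$ is almost surely differentiable at $Z_t$. The expected maximum equals
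$$\int_0^1E\Big[2\langle\nabla f_U(Z_t),X-Y\rangle-|\nabla f_U(Z_t)|^2\Big]dt.$$
Conditioning on $(Z_t,V)$ and completing the square bounds this by
$$\int_0^1E\big|E[X-Y\mid Z_t,V]\big|^2dt.$$

We have $E|X-Y|^2=2$ and $X-Y=(X-Z_t)/t$. Also $Z_t/t=\sqrt sX+Y$ with $\sqrt s=(1-t)/t$. The last integrand is therefore $2-t^{-2}\operatorname{mmse}(s)$, and its integral is
$$2-\int_0^\infty\frac{\operatorname{mmse}(s)}{2\sqrt s}\,ds.$$
Finally, integrate (6) against $\frac14r^{-3/2}dr$. By Tonelli's theorem,
$$\int_0^\infty\frac{\operatorname{mmse}(s)}{2\sqrt s}\,ds\ge\int_0^\infty\frac D{1+Ds}\,\frac{ds}{2\sqrt s}=\frac\pi2\sqrt D.\qquad∎$$

**Geometric Intuition:** A chord has squared speed about $2$. When $b\ll d$, the discriminator can predict only the radial part of this motion, whose energy is $2-\frac\pi2$. To profit from that part, it must know whether the chord is moving inward or outward. This is a single bit, but it must be correct with probability about $1-1/d$, because the discriminator has squared slope of order $d$ where the decision changes. Reaching this reliability costs about $\log d$ nats per point.

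## 8 Fitting Pieces: Complexity and the KL Estimate

**Theorem 5.** *Let $P=Q$ satisfy (1).*

1. *For $b\ge2\log\log d$,*
$$\frac cL\big(1+\sqrt d\,e^{-b/2}\big)\le\mathcal E^*(b)\le L^3\big(1+\sqrt d\,e^{-b/2}\big).$$
*For each fixed $\epsilon\in(0,1)$ and all large $d$,*
$$\mathcal E^*\big((1-\epsilon)\log d\big)\ge d^{\epsilon/3},\qquad\mathcal E^*\big((1+\epsilon)\log d\big)\le C/\epsilon.$$

2. *For $b\ge1$,*
$$c\min(1,b/\log d)\le\mathcal C(b)\le C\min(1,b/\log d).$$

3. *If $b/\log d\to\infty$ and $b/d\to\alpha\in[0,\infty)$, then $\liminf\mathcal C(b)\ge2-\frac\pi2e^{-\alpha}$. For $Q=N(0,I/d)$,*
$$\mathcal C(b)\to2-\frac\pi2e^{-\alpha}.$$

*Proof.* For part 1, the upper bounds are Theorem 1. If $5\kappa e^{b+3}\le d$, the lower bounds follow from Theorem 2. Otherwise $\sqrt d\,e^{-b/2}\le C$, and (5) gives $\mathcal E_m(f)\ge\frac1{20}$ for any $f$ that memorizes a regular sample.

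For part 2, the upper bound follows from Theorem 3 and from $\mathcal C(b)\le E(1+|x_1|^2)=2$, which is a consequence of (5). For the lower bound, use Lemma 1 with $n=\min(m,\lfloor bm/(3L)\rfloor)\ge1$ and $p=d^{-2}$. Take $\tau$ to be a constant small enough that $q\le Cd^{-3/2}$. The capacity is at most $3nL/m\le b$.

Multiply the class by $\tau/6$. The maximum defining $\mathcal C(b)$ is then at least $\frac{\tau n}{6m}-Qf-R$ on $\Omega$, and at least $0$ elsewhere. We have $n/m\ge\min(1,b/(6L))$, while the expected error terms are $O(Ld^{-1/2})$. Averaging over the random class gives the claim.

For part 3, Lemma 2 gives $\mathcal C(b)\ge2\mathcal A-\mathcal A-o(1)$. Theorem 4 gives the converse. ∎

These results also determine the behavior of the KL estimate on both sides of the threshold.

**Theorem 6.** *Fix $\lambda>0$. The following limits hold in mean.*

1. *Let $P$ satisfy $E_P(|x|^2-4)_+\to0$. If $\mathcal F\ni0$ has capacity $b$ and $b+KL(P\|Q)=o(\log d)$, then $P_m\hat f\to0$.*

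2. *Let $P=Q=N(0,I/d)$, $b/\log d\to\infty$ and $b/d\to\alpha\in[0,\infty)$. Let $u>0$ solve*
$$u(1+e^u)=\frac{2-\frac\pi2e^{-\alpha}}{4\lambda}.$$
*There is a class $\mathcal F_0$ of capacity at most $b$ such that, for every $\mathcal F\supseteq\mathcal F_0$ of capacity at most $b+o(d)$,*
$$P_m\hat f\to u,\qquad P\hat f\to-u.$$

*Proof.* For $u\ge0$, put $\beta=\sigma(-u)$ and
$$B(s)=\log\sigma(u)+\beta(s-u)-\log\sigma(s).$$
This function is convex, nonnegative and zero only at $u$. Hence $|s-u|\le\epsilon+C_{\epsilon,u}B(s)$ for every $\epsilon>0$. With $g=2\lambda\hat f/\beta$, we have the identity
$$P_mB(\hat f)+QB(-\hat f)=2\log\sigma(u)-2\beta u+\frac{\beta^2}{4\lambda}\big[2(P_mg-Qg)-\mathcal E_m(g)\big]-J(\hat f).\tag{7}$$
It suffices to show that the right side has expectation at most $o(1)$. Note that $g$ belongs to a fixed rescaling of $\mathcal F$.

For part 1, take $u=0$. Then $J(\hat f)\ge J(0)=2\log\sigma(0)$, and Theorem 3 bounds the expected bracket by $o(1)$.

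For part 2, the equation for $u$ reads $\beta\mathcal A=4\lambda u$. By Theorem 4, the term containing the bracket has expectation at most $\beta^2\mathcal A/(4\lambda)+o(1)=\beta u+o(1)$. Let $\mathcal F_0$ be the class of Lemma 2 multiplied by $2u/\mathcal A$. Since $\log\sigma$ is 1-Lipschitz,
$$EJ(\hat f)\ge EJ(2uf_0/\mathcal A)\ge2\log\sigma(u)-\frac{4\lambda u^2}{\mathcal A}-o(1)=2\log\sigma(u)-\beta u-o(1).$$
Substituting both bounds into (7) completes the proof. ∎

In part 2 the true divergence is zero. If $0\in\mathcal F$, the three error terms of [8] converge to $2u$, $-u$ and $0$, respectively. The estimate stops fluctuating but settles at a wrong value. Under a gradient penalty, low fluctuation therefore does not show that complexity is controlled.

**Remark 2.** The penalties of [10, 17] satisfy
$$\tfrac12s^2-1\le(s-1)_+^2\le(s-1)^2\le s^2+1\qquad(s\ge0).$$
So the threshold $\log d$, and the polynomial growth of the price below it, hold for these penalties too.

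## 9 Finite versus Infinite Reference Samples

The experiments of [8] contrast a fixed data set with continual resampling. This distinction matters here as well. If the reference sample is also fixed, even the factor $\log d$ can be lost.

**Proposition 1.** *Let $x_1,\dots,x_m,y_1,\dots,y_m$ be i.i.d. $N(0,I/d)$ with $m\le d/8$. Some class of capacity $O(1)$ contains, with probability $1-o(1)$, a function with $f(x_i)=1$, $f(y_j)=-1$ and $|\nabla f|\le8$ on every chord $[x_i,y_j]$.*

*Proof.* With probability $1-o(1)$, the $2m$ points are regular and the matrix they form has singular values in $[\frac14,2]$. The latter is the standard bound $1\pm(\sqrt{2m/d}+s)$, which fails with probability at most $2e^{-ds^2/2}$.

Fix such points and let $g\sim N(0,I)$. The vector of inner products of $g$ with the points has density at least $e^{-Cm}$ on $[-2,2]^{2m}$. Hence, with probability at least $e^{-C'm}$, all $\langle g,x_i\rangle$ are within $0.1$ of $1$ and all $\langle g,y_j\rangle$ are within $0.1$ of $-1$. A random list of $\lceil e^{(C'+1)m}\rceil$ vectors contains such a $g$ with probability $1-o(1)$. We fix a good list by averaging.

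For each $g$ in the list, let $f(z)=\chi(10\langle g,z\rangle)\operatorname{cl}(8|z|-6)$. For a successful $g$, the value $\langle g,z\rangle$ on a chord is within $0.1$ of $1-2t$. So the first factor is locally constant unless $t\in[0.4,0.6]$. For those $t$, equation (2) gives $|z|<\frac34$, and the second factor vanishes locally. ∎

## 10 Conclusions & Discussion

With fresh reference samples, the gradient penalty does control the complexity of a discriminator, as conjectured in [8]. Its protection against memorization ends at $\log d$ nats per data point, far below that of a Lipschitz constraint. Well beyond this point, a penalized discriminator can report a stable, positive divergence between identical distributions.

Our results concern the worst class of a given capacity and the global optimum of the objective. They do not say whether gradient descent on a particular architecture finds the memorizing solutions. Two quantitative questions also remain open: the exact limit of $\mathcal C(b)$ when $b$ is a constant multiple of $\log d$, and the threshold for two fixed samples when $m\gg d$.

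## References

[1] Y. Bai, X. Wu, and A. Özgür. Information constrained optimal transport: From Talagrand, to Marton, to Cover. *IEEE Transactions on Information Theory*, 2023.

[2] A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.

[3] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 1970.

[4] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 1997.

[5] Y. Bu, S. Zou, and V. V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 2020.

[6] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

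[8] S. Ghimire, P. K. Gyawali, and L. Wang. Analysis of discriminator in RKHS function space for Kullback-Leibler divergence estimation. arXiv:2002.11187, 2020.

[9] S. Ghimire, A. Masoomi, and J. Dy. Reliable estimation of KL divergence using a discriminator in reproducing kernel Hilbert space. *NeurIPS*, 2021.

[10] I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, and A. Courville. Improved training of Wasserstein GANs. *NeurIPS*, 2017.

[11] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

[12] A. Lapidoth. On the role of mismatch in rate distortion theory. *IEEE Transactions on Information Theory*, 1997.

[13] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

[14] L. Mescheder, S. Nowozin, and A. Geiger. Adversarial variational Bayes: Unifying variational autoencoders and generative adversarial networks. *ICML*, 2017.

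[15] T. Milne and A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. *COLT*, 2022.

[16] T. J. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.

[17] H. Petzka, A. Fischer, and D. Lukovnikov. On the regularization of Wasserstein GANs. *ICLR*, 2018.

[18] N. Shaul, R. T. Q. Chen, M. Nickel, M. Le, and Y. Lipman. On kinetic optimal probability paths for generative models. *ICML*, 2023.

[19] S. Sreekumar and Z. Goldfeld. Neural estimation of statistical divergences. *Journal of Machine Learning Research*, 2022.

[20] J. Stanczuk, C. Etmann, L. M. Kreusser, and C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.

[21] H. Thanh-Tung, T. Tran, and S. Venkatesh. Improving generalization and stability of generative adversarial networks. *ICLR*, 2019.

[22] T. White. Sampling generative networks. arXiv:1609.04468, 2016.

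## Appendix A: Proof of Lemma 1

**The class.** Let $g_1,g_2,\dots$ be i.i.d. $N(0,I)$, and let $\bar\Phi$ be the standard normal tail function. Define $\ell$ by $\bar\Phi(\ell)=p/n$, so that $0\le\ell\le C\sqrt L$. Put
$$M=\lceil CLn/p\rceil,\qquad\ell_0=\ell-C_1\tau\sqrt L-1/\sqrt L,$$
where $C_1$ is chosen below. For each $S\subseteq\{1,\dots,M\}$ with $|S|\le n$, let
$$f_S(z)=\operatorname{cl}\Big(\frac{|z|-1+2\tau}\tau\Big)\,\operatorname{cl}\Big(\sqrt L\,\big(\max_{l\in S}\langle g_l,z\rangle-\ell_0\big)\Big),$$
with $f_\emptyset=0$. We call the two factors the *ramp* and the *filter*. There are at most $(eM/n)^n\le(CL/p)^n$ such functions.

**The selected member.** Put $\bar x_j=x_j/|x_j|$, using an arbitrary unit vector if $x_j=0$. For $j\le n$, let $l_j$ be the first index in the infinite sequence with $\langle g_{l_j},\bar x_j\rangle\in[\ell,\ell+1]$. Each trial succeeds with probability at least $p/(2n)$. Given the data and an independent $Y\sim Q$,
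$$g_{l_j}=\xi_j\bar x_j+g_j^\perp,\qquad\xi_j\in[\ell,\ell+1],$$
where $g_j^\perp$ is standard Gaussian on the orthogonal complement of $\bar x_j$. We will not need independence across $j$.

Let $f$ be given by the formula above with $S=\{l_1,\dots,l_n\}$. Let $\Omega$ be the event that the data are regular, and that $l_j\le M$ and $|g_{l_j}|\le3\sqrt d$ for all $j\le n$. It has probability at least $1-Cd^{-10}$. On $\Omega$, the function $f$ belongs to the class and $\operatorname{Lip}(f)^2\le CLd$.

**Behavior on a chord.** Fix $i$ and $t$, and let $Z=(1-t)x_i+tY$. Condition on regular $x_1,\dots,x_m,Y$. There are three cases.

*Case 1: $6\tau<t<1-6\tau$.* By (2), $|Z|^2\le1-5\tau<(1-2\tau)^2$. So $f=0$ near $Z$.

*Case 2: $t\le6\tau$ and $i\le n$.* By (2), $\langle\bar x_i,Z\rangle\ge1-8\tau$. Also $\langle g_i^\perp,Z\rangle=t\langle g_i^\perp,Y\rangle$ is at most $C\tau\sqrt L$ in absolute value, except with probability $d^{-10}$. Outside that event,
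$$\langle g_{l_i},Z\rangle\ge\ell-C\tau\sqrt L>\ell_0+1/\sqrt L,$$
provided $C_1$ is large. So the filter equals $1$ near $Z$, and $|\nabla f|(Z)\le1/\tau$. At $t=0$ there is no exceptional event, and $|x_i|\ge1-\tau$. Thus $f(x_i)=1$ on $\Omega$.

*Case 3: either $t\ge1-6\tau$, or $t\le6\tau$ and $i>n$.* By (2), $|\langle\bar x_j,Z\rangle|\le8\tau$ for all $j\le n$. So $\langle g_{l_j},Z\rangle$ is at most $C\tau\sqrt L$ plus a centered Gaussian of standard deviation at most $1+\tau$. With $\Delta=C(\tau\sqrt L+1/\sqrt L)$, this gives
$$\Pr\big(\langle g_{l_j},Z\rangle\ge\ell_0\big)\le2\bar\Phi(\ell-\Delta)\le2\bar\Phi(\ell)\,e^{(\ell+1)\Delta}\le\frac{Cp\,d^{C\tau}}n.$$
The factor $2$ covers the case $\ell\le\Delta$. The middle inequality holds because the normal hazard rate is at most $\ell+1$ on $(-\infty,\ell]$. By a union bound over $j$, we have $f=0$ near $Z$ except with probability $Cp\,d^{C\tau}$.

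**Conclusion.** Case 3 at $t=1$ gives $E[1_\Omega Qf]\le q$, after enlarging the constant in $q$ to absorb the probability of irregularity.

Outside the exceptional events, only Case 2 contributes to $\mathcal E_m(f)$. It contributes at most $\frac nm\cdot6\tau\cdot\tau^{-2}$. Let $R$ be the contribution of the exceptional events, including irregularity. Case 3 occupies a set of times of length at most $12\tau$, so
$$E[1_\Omega R]\le CLd\,(\tau q+d^{-10})\le CL\tau dq.\qquad∎$$

## Appendix B: Proof of Lemma 2

**Quantization.** Put $D=e^{-2\alpha}$, and define $a>0$ by
$$\big(1-(a+1/d)^2\big)^{d/2}=2d^2e^{-b}.$$
Then $a^2\to1-D$ and $a^2d/L\to\infty$.

Let $v_1,v_2,\dots$ be independent uniform unit vectors. With $\bar x_j$ as in Appendix A, let $l_j$ be the first index such that $\langle v_{l_j},\bar x_j\rangle\in[a,a+1/d]$. The density of $\langle v_1,\bar x_j\rangle$ at $s$ is at least $\frac12(1-s^2)^{d/2}$, so each trial succeeds with probability at least $de^{-b}$. With $M=\lfloor e^b\rfloor$, all $l_j$ are therefore at most $M$ except with probability $me^{-d/2}$.

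Our class has one function for each tuple $(l_1,\dots,l_m)\in\{1,\dots,M\}^m$, so its capacity is at most $b$. If some $l_j$ exceeds $M$, we select an arbitrary member.

**Two coordinates.** Put
$$\Gamma(z)=\max_j\langle v_{l_j},z\rangle_+,\qquad\rho(z)=\sqrt{|z|^2-\Gamma(z)^2}.$$
Then $(\Gamma,\rho)(z)=|z|(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ is the angle from $z$ to the nearest stored vector, capped at $\pi/2$. The values of $\vartheta$ at two points differ by at most the angle between those points. By the law of cosines, $(\Gamma,\rho)$ is 1-Lipschitz from $\mathbb R^d$ to $\mathbb R^2$.

Given the data and $Y$, the component of $v_{l_j}$ orthogonal to $\bar x_j$ has a uniformly random direction. For a regular sample, its inner product with $Z=(1-t)x_i+tY$ is thus $O(\sqrt{L/d})=o(a)$, except with probability $d^{-k-10}$. We combine this with (2) and a union bound over $j$. For each $i$ and $t$, outside an event of probability $O(d^{-10})$,
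$$\Gamma(Z)/a=1-t+o(1),\qquad\rho(Z)=r(t)+o(1),\qquad r(t):=\sqrt{D(1-t)^2+t^2}.\tag{8}$$
The error terms are uniform in $i$ and $t$.

The function $r$ is symmetric about its minimizer $t_*=D/(1+D)$. Direct computation gives
$$r'(t)^2=1+D-\frac D{r(t)^2},\qquad\int_0^1\frac{dt}{r(t)^2}=\frac\pi{2\sqrt D}.$$
It follows that
$$(1-D)+\int_0^1r'(t)^2dt=2-\frac\pi2\sqrt D=\mathcal A.\tag{9}$$

**The function.** Fix $\eta\in(0,t_*/4)$, and let $r_\eta=r(t_*\pm2\eta)$. Define
$$G(s)=\int_{r_\eta}^s\sqrt{1+D-D/y^2}\,dy\qquad(r_\eta\le s\le2),$$
with $G=0$ below $r_\eta$ and $G=G(2)$ above $2$. For a constant $c_0$ chosen below, put
$$f_0=a\min(\Gamma,1)+\chi\Big(\frac{\Gamma/a-1+t_*}\eta\Big)\,G(\rho)+c_0.$$
Every member of the class is bounded by a constant and has Lipschitz constant $O(1/(\eta a))=O(\sqrt d/\eta)$. Events of probability $O(d^{-10})$ therefore contribute $o(1)$ to each expectation in the lemma.

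Assume (8). If $|t-t_*|<3\eta/2$, then $\rho(Z)<r_\eta$ for large $d$, so $G(\rho)$ vanishes near $Z$. Otherwise the factor $\chi$ is constant near $Z$. Since $(\Gamma,\rho)$ is 1-Lipschitz, both cases give
$$|\nabla f_0|^2(Z)\le a^2+r'(t)^2+o(1).$$
By (9), $E(\mathcal E_m(f_0)-\mathcal A)_+\to0$.

At $t=0$ and $t=1$, equation (8) gives
$$f_0(x_i)=1-D+G(\sqrt D)+c_0+o(1),\qquad f_0(Y)=-G(1)+c_0+o(1).$$
Substituting $y=r(t)$ in $G$ shows that these two limits differ by
$$\mathcal A_\eta=1-D+\int_0^1r'(t)^2\,1_{\{|t-t_*|>2\eta\}}\,dt.$$
Choose $c_0$ so that the limits are $\pm\mathcal A_\eta/2$. By (9), $\mathcal A_\eta\to\mathcal A$ as $\eta\to0$.

Letting $\eta\to0$ slowly enough with $d$ proves the lemma in expectation over the data and the vectors $v_l$. Some fixed choice of $v_1,\dots,v_M$ does at least as well as the average. ∎
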